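# The Computational Value of Causal Graph Priors in Posterior Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal posterior sampling (C-PSRL) learns a factored environment by keeping a posterior over all parent sets that complete a partial causal graph. Its authors ask whether this enumeration can be avoided. We show that it has no polynomial-time replacement under standard hardness assumptions, even for environments drawn from the algorithm's own uniform Dirichlet prior. Consider a variable with $N$ outcomes and $Z$ binary parents among $d$ candidates, where $\eta$ parents are known. The exact posterior finds the others after about $\sqrt{N2^Z}$ episodes, which is optimal for every $\eta<Z$. A polynomial-time algorithm finds them after about $\sqrt N\,2^Z/\sqrt{2^\eta}$ episodes. We prove that the second threshold is also optimal, up to a factor $d^\epsilon$. For $N\ge 4^Z$, this holds for every $\eta$ under the planted clique conjecture. For $N=2$ and a suitable initial distribution, it holds for $\eta\ge 4Z/5$ under subexponential hardness of learning parity with noise. In both cases, efficient posterior sampling is possible before the first threshold and after the second, and impossible between them.

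## 1 Introduction

Posterior sampling for reinforcement learning (Osband et al., 2013) draws a model from the posterior in each episode and acts optimally for it. Mutti et al. (2024) let the prior be specified through a partial causal graph. Their algorithm, C-PSRL, draws a completion of the graph and then a transition table for each variable. Their regret bound contains a structural term proportional to $1/\sqrt{2^\eta}$, where $\eta$ is the number of known parents per variable. They also give a guarantee of *weak causal discovery*, meaning recovery of a sparse super-graph of the true graph.

C-PSRL begins by listing every consistent parent set. With $d$ variables and in-degree $Z$, there are about $d^{Z-\eta}$ of them. In a medical study with thousands of recorded features and a dozen causes per outcome, the tables are manageable but this list is not. Mutti et al. (2024, Appendix C) ask whether the cost can be removed, for instance by building the list incrementally.

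There is good reason to expect that it can. The familiar hard cases of structure learning use special mechanisms, such as parities, in which no small set of parents reveals anything about the child. A Dirichlet prior produces these with probability zero. Each parent of a random table is correlated with the child, so enough data makes the graph easy to find.

We show that the exact posterior concentrates long before these correlations become usable, and that no efficient algorithm can keep up with it. The known edges determine how long this phase lasts. Our contributions are:

- An algorithm that trades time for episodes, and a statistical lower bound showing that known edges barely help an unrestricted learner (Section 3);
- Reductions from planted clique and from learning parity with noise that match the polynomial-time end of the trade-off, with an unconditional bound for low-order statistics (Section 4);
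- The range of episodes in which the sampling step of C-PSRL is intractable, and a resulting gap in Bayesian regret (Section 5).

## 2 Problem formulation

We first describe the environments (Section 2.1), then the discovery problem (Section 2.2) and the hardness assumptions (Section 2.3).

**Notation.** We write $[d]=\{1,\dots,d\}$, $x[A]$ for the restriction of $x$ to $A$, and $\oplus$ for addition modulo two. All norms are Euclidean or $L^2$.

### 2.1 Factored environments with a causal graph prior

There are $d$ state variables with values in $\{0,\dots,N-1\}$, where $N\ge2$, and one binary action. An episode consists of a single transition, so planning is trivial. The initial state $x\in\{0,1\}^d$ has a known law $\mu$ of the following kind.

**Definition 1 (Block design).** The set $[d]$ is split into independent blocks of equal size at most $\sqrt d$. The bits in each block are fair and pairwise independent. A subset of $[d]$ is *scattered* if it meets every block at most once.

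The *uniform design* has blocks of size one. The *Hadamard design* has $d=4^\ell$ and blocks $(\langle w,\sigma\rangle\oplus b)_{\sigma\in\mathbb F_2^\ell}$, with a separate uniform pair $(w,b)$ for each block.

For each next-state variable, the graph prior gives a scattered set $z_0$ of $\eta<Z$ known parents. The true parent set $z$ is uniform on the family $\mathcal Z$ of scattered $Z$-sets containing $z_0$. The rows $p(\cdot\mid x[z])$ are independent and $\mathrm{Dirichlet}(1,\dots,1)$. Different variables have independent parents and tables.

Throughout, $d\to\infty$, $Z\le\frac12\log_2 d$ and $N\le d^{O(1)}$, so the reachable rows of the tables have polynomial total size.

The hyper-prior of Mutti et al. (2024, Appendix B) is uniform on all supersets of $z_0$ of size at most $Z$. Ours conditions on the set being scattered, having size $Z$, and excluding the action. For a given variable, this event has probability $1-O(Z^2/\sqrt d)$. Our asymptotic statements concern one variable, so they also hold under the unconditioned prior. By C-PSRL we mean the algorithm with exact Bayesian updates.

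### 2.2 Efficient weak causal discovery

Fix a next-state variable $y$, called the *label*. Let $S=z\setminus z_0$ be its missing parents and $m=Z-\eta$ their number. Then $|\mathcal Z|=d^{(1-o(1))m}$.

The data after $K$ episodes are $D_K=(x_k,y_k)_{k\le K}$. We omit the other next-state variables, since they can be simulated efficiently from the $x_k$. Weak causal discovery asks for a superset of $z$ of size at most $Z$, which here means $z$ itself.

A procedure is *efficient* if it is a family of randomized circuits of size $d^{O(1)}$. This includes all polynomial-time algorithms. Our thresholds are values of

$$\kappa(t):=\sqrt N\,2^{Z-t/2}.$$

In particular, $\kappa(Z)=\sqrt{N2^Z}$ and $\kappa(\eta)=2^{m/2}\kappa(Z)$.

### 2.3 Hardness assumptions

Let $G(n,\frac12,\gamma)$ be obtained from the random graph $G(n,\frac12)$ by selecting each vertex independently with probability $\gamma$ and joining all selected vertices.

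**Assumption 1 (Planted clique).** Fix $\epsilon>0$. Along any sequence with $n\to\infty$ and $\gamma\le n^{-1/2-\epsilon}$, no polynomial-size circuits distinguish $G(n,\frac12,\gamma)$ from $G(n,\frac12)$ with both errors tending to zero.

**Assumption 2 (Subexponential LPN).** Let $\xi\in\mathbb F_2^n$ be uniform. A sample is $(g,\langle g,\xi\rangle\oplus e)$, with fresh uniform $g$ and $e\sim\mathrm{Bernoulli}(1/3)$. Circuits of size $2^{O(\sqrt n)}$ recover $\xi$ from such samples with probability $o(1)$.

Hirahara and Shimizu (2024) relate the usual forms of the first assumption. Yu and Zhang (2016) use hardness of the second kind for cryptography. The attack of Blum et al. (2003) takes time $2^{O(n/\log n)}$.

## 3 Collision screening

Two episodes that agree on the label and on some parents are slightly more likely than chance to agree on another parent. For a set $A$ and a candidate $i\notin A$, define

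$$h_{A,i}\big((x,y),(x',y')\big)=(-1)^{x[i]+x'[i]}\,\mathbf 1\{x[A]=x'[A],\ y=y'\}.$$

> **Algorithm 1: Collision screening**
>
> 1. **Input:** known parents $z_0$, search depth $s$, threshold $\tau$, and $L$ batches of $n$ episodes.
> 2. Consider every $A\supseteq z_0$ of size $\eta+s$ and every $i\notin A$ such that $A\cup\{i\}$ is scattered.
> 3. In each batch, average $h_{A,i}$ over pairs of distinct episodes. Flag $i$ if most batch averages exceed $\tau/2$.
> 4. **Return** $z_0$ together with all flagged variables.

**Theorem 3.1.** *Consider any block design.*

*(a) Let $0\le s<m$ and $\delta\in(0,\frac12)$. With suitable $\tau,L,n$, Algorithm 1 returns $z$ with probability at least $1-\delta$ using*

$$O\big(Z^3\delta^{-5/2}\log(d/\delta)\cdot\kappa(\eta+s)\big)$$

*episodes and time $d^{s}\,\mathrm{poly}(d,1/\delta)$.*

*(b) Every estimator based on $K$ episodes returns $z$ with probability at most $|\mathcal Z|^{-1}+K/(2\kappa(Z))$.*

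The proof is in Appendix B.

**The two ends of the trade-off.** Taking $s=m-1$ shows that the statistical threshold is $\kappa(Z)$, up to logarithms, even when all but one of the parents are known. Taking $s=0$ gives a polynomial-time algorithm at $\kappa(\eta)$. In between, each additional factor $d$ in time saves a factor $\sqrt2$ in episodes, as does each known edge.

## 4 Lower bounds for efficient discovery

Our main result shows that $\kappa(\eta)$ is the threshold for all efficient estimators.

**Theorem 4.1.** *Suppose Assumption 1 holds and fix $\epsilon>0$. Consider the uniform design with $N\ge4^Z$ and any $0\le\eta<Z$. If*

$$K\le d^{-\epsilon}\,\frac{\sqrt N\,2^Z}{\sqrt{2^\eta}},$$

*then every efficient estimator returns $z$ with probability $o(1)$.*

The full proof is in Appendix C. It has three main steps.

**Step 1.** The data are close in total variation to draws from a single Pólya urn on parent values and labels. This urn can be read backwards, drawing the labels and known parents first and the missing parents afterwards.

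**Step 2.** In this order, an episode occasionally copies its missing parents from an earlier episode with the same label and known parents. We perform the copy without knowing $S$, by adding a row of a planted clique instance to the earlier state. A row from the clique vanishes on $S$ and randomizes the other coordinates.

**Step 3.** At most $d^{-\epsilon}4^m$ rows are needed, and a fraction of order $2^{-m}$ must come from the clique. The clique is therefore below the square-root threshold.

A different reduction handles binary labels.

**Theorem 4.2.** *Suppose Assumption 2 holds and fix $\epsilon>0$. Consider the Hadamard design with $N=2$, and let $\eta'=\max\{\eta,\lceil4Z/5\rceil\}$. If $K\le d^{-\epsilon}\kappa(\eta')$, then every efficient estimator returns $z$ with probability $o(1)$.*

This matches Theorem 3.1 when $\eta\ge4Z/5$. For smaller $\eta$, it still separates $2^{3Z/5}$ from the statistical threshold $2^{Z/2}$. The proof, in Appendix D, writes the collision indicator as an average of parities and shows that the short parities can be dropped unnoticed.

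For binary labels, we can also match the whole trade-off without assumptions, within a restricted class. Call $(x_k[i])_{k\le K}$ the $i$-th *column*. A statistic has *order $s$* if it is a sum of arbitrary functions, each depending on the labels, the columns in $z_0$, and at most $s$ other columns. Algorithm 1 uses statistics of order $s+1$. Let $P_\varnothing$ be the law under which labels are uniform and independent of everything else.

**Theorem 4.3.** *Consider the uniform design with $N=2$ and large $d$. If $K\le\kappa(\eta+s)/2$, then every statistic $F$ of order $s$ satisfies*

$$|\mathbb EF-\mathbb E_\varnothing F|\le\frac{3K}{\kappa(\eta+s)}\sqrt{\mathrm{Var}_\varnothing F}.$$

The proof is in Appendix E. In particular, statistics of order up to $\epsilon\log_2d$ have vanishing signal-to-noise ratio when $K\le d^{-\epsilon}\kappa(\eta)$.

### 4.1 Discussion of the thresholds

Take $N=d$ and $Z=\frac12\log_2d$. An unrestricted learner needs about $d^{3/4}$ episodes for every $\eta<Z$. An efficient learner needs about $d^{1-\eta/(4Z)}$. The factor $1/\sqrt{2^\eta}$ thus describes the value of the graph prior in this family, but the benefit is computational.

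Our reduction loses only polynomial factors in time. If Assumption 1 holds against circuits of size $n^{o(\log n)}$, then Theorem 4.1 holds against size $|\mathcal Z|^{o(1)}$. In that case, the enumeration in C-PSRL is optimal up to a constant in the exponent.

These results do not contradict the bounds of Mutti et al. (2024). Their discovery guarantee assumes a minimality condition on value functions and uses a number of episodes exponential in $d-\eta$. Ours average over the prior and need no such condition.

## 5 C-PSRL passes through a hard phase

The *error* of a sampler is the expected total variation distance between its output law given $D_K$ and the posterior of $z$.

**Corollary 5.1.** *Adopt the assumption and environment of Theorem 4.1, or those of Theorem 4.2 with $\eta\ge4Z/5$. For every fixed $\epsilon>0$, the following holds.*

| Episodes | Probability that a posterior draw equals $z$ | Error of efficient samplers |
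|---|---|---|
| $K\le d^{-\epsilon}\kappa(Z)$ | $o(1)$ | $o(1)$ is attainable |
| $d^{\epsilon}\kappa(Z)\le K\le d^{-\epsilon}\kappa(\eta)$ | $1-o(1)$ | always $1-o(1)$ |
| $K\ge d^{\epsilon}\kappa(\eta)$ | $1-o(1)$ | $o(1)$ is attainable |

The middle row covers incremental enumeration, Markov chain methods and every other efficient approximation.

The gap also affects regret when acting well requires the graph. Let the agent observe $x$, choose $a\in\{0,1\}$, and receive a Bernoulli reward with mean

$$\tfrac12+\lambda(-1)^{a+\sum_{i\in z}x[i]},\qquad\lambda=\frac1{4\sqrt{\kappa(0)}}.$$

This reward is a fixed function of the parents and the action, and is not drawn from a Dirichlet prior. Uniformly random play has Bayesian regret $\lambda K$.

**Corollary 5.2.** *Add this reward to the setting of Theorem 4.1.*

*(a) C-PSRL has Bayesian regret $o(\lambda K)$ when $K\ge d^\epsilon\kappa(Z)$.*

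*(b) An efficient agent has Bayesian regret $o(\lambda K)$ when $K\ge d^\epsilon\kappa(\eta)$.*

*(c) Every efficient agent has Bayesian regret at least $(1-o(1))\lambda K$ when $K\le d^{-\epsilon}\kappa(\eta)$.*

Here an agent is efficient if each of its decisions is. Both corollaries are proved in Appendix F.

## 6 Related work

**Factored MDPs.** Diuk et al. (2009) and Rosenberg and Mansour (2021) learn unknown factorizations by considering all candidate scopes, as C-PSRL does. Kane et al. (2022) prove computational gaps in reinforcement learning through worst-case reductions. Our environments have trivial planning, and their transitions come from the learner's own prior.

**Feature selection.** The closest statistical result is due to Beretta et al. (2025). At constant accuracy, they show that selecting the $k$ relevant variables of a Boolean function takes $\Theta\big(\sqrt{2^k\log\binom dk}+\log\binom dk\big)$ examples, attained by exhaustive search. Our threshold $\kappa(Z)$ is the same birthday phenomenon for Dirichlet tables. It is also well known that random functions of few variables are easy to learn from enough examples (see Mossel et al., 2003). Our contribution is the threshold for efficient algorithms and its dependence on $\eta$.

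**Hardness of structure learning.** Chickering (1996) proves that optimizing a Bayesian network score is NP-hard. Beretta (2025) relates learning junta distributions to noisy parities, and Vardi (2026) derives hardness of learning juntas from subexponential LWE. These results let the reduction choose the data or the mechanism. To our knowledge, no earlier reduction treats independent uniform Dirichlet rows, the prior of Cooper and Herskovits (1992).

**Techniques.** Algorithm 1 adapts collision and $\ell_2$ tests (Goldreich and Ron, 2000; Chan et al., 2014). Using rows of a planted clique instance as samples follows Berthet and Rigollet (2013). Appendix D uses polynomial secret sharing (Shamir, 1979) and the folklore encoding of a short secret as a position in a Hadamard codeword. Theorem 4.3 uses the low coordinate degree framework (Hopkins, 2018; Kunisky, 2024).

## 7 Conclusion

Under standard assumptions, the enumeration in C-PSRL has no efficient substitute. In the environments studied here, known edges do little for the exact posterior, but they determine how soon an efficient learner can match it.

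The thresholds are tight in the exponent, up to factors $d^\epsilon$. For binary labels with $\eta<4Z/5$, our matching bound covers only low-order statistics, and a tight reduction remains open. It also remains open how the thresholds change when the agent can steer the parents over a long horizon.

## Appendix A. Dirichlet priors as urns

Let $\mathrm{Urn}(R,\alpha)$ be the law of conditionally independent draws from a $\mathrm{Dirichlet}(\alpha,\dots,\alpha)$ vector on $R$ colors. A sequence of length $n$ with color counts $n_v$ has probability $\prod_v\alpha^{\overline{n_v}}/(R\alpha)^{\overline n}$, where the bar denotes a rising factorial.

Given $z$ and the initial states, the labels of episodes sharing a value of $x[z]$ follow $\mathrm{Urn}(N,1)$, independently across values. We use three elementary facts.

**Lemma A.1.**

*(a) In $\mathrm{Urn}(R,\alpha)$, draw $r+1$ copies a uniformly chosen earlier draw with probability $r/(R\alpha+r)$. Otherwise it is uniform.*

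*(b) Regard the colors of $\mathrm{Urn}(R_1R_2,1)$ as pairs. The first coordinates follow $\mathrm{Urn}(R_1,R_2)$. Given these, the second coordinates in the groups with equal first coordinate follow independent copies of $\mathrm{Urn}(R_2,1)$.*

*(c) The KL divergence of $n$ draws of $\mathrm{Urn}(R,\alpha)$ from $n$ independent uniform draws is at most $\binom n2/(R\alpha^2)$.*

*Proof.* After $r$ draws, color $v$ has predictive probability $(\alpha+n_v)/(R\alpha+r)$. This gives (a). Part (b) is the identity

$$\frac{\prod_{c,v}n_{c,v}!}{(R_1R_2)^{\overline n}}=\frac{\prod_cR_2^{\overline{n_c}}}{(R_1R_2)^{\overline n}}\ \prod_c\frac{\prod_vn_{c,v}!}{R_2^{\overline{n_c}}}.$$

For (c), each count after $r$ draws is beta-binomial with variance $r\frac{R-1}{R^2}\frac{R\alpha+r}{R\alpha+1}$. The expected $\chi^2$ divergence of the predictive law from the uniform law is therefore

$$\frac{R^2\,\mathrm{Var}(n_v)}{(R\alpha+r)^2}=\frac{r(R-1)}{(R\alpha+r)(R\alpha+1)}\le\frac r{R\alpha^2}.$$

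Apply $\mathrm{KL}\le\chi^2$ and the chain rule. ∎

## Appendix B. Proof of Theorem 3.1

Let $t=\eta+s$. Given $(z,p)$ and a pair $(A,i)$ examined by the algorithm, set

$$\pi(u,v)=\mathbb P(x[A]=u,\,y=v),\qquad\phi(u,v)=\mathbb E\big[(-1)^{x[i]}\mathbf 1\{x[A]=u,\,y=v\}\big].$$

The conditional mean of $h_{A,i}$ is $\theta(A,i)=\|\phi\|^2$.

**Non-parents.** If $i\notin z$, its block contains no member of $A$ and at most one member of $z$. Hence $x[i]$ is independent of $(x[A],y)$, and $\theta(A,i)=0$.

**Parents.** For each $i\in S$, fix a set $A_i$ of size $t$ with $z_0\subseteq A_i\subseteq z\setminus\{i\}$. For this pair,

$$\phi(u,v)=2^{-Z}\sum_{c\in\{0,1\}^z:\ c[A_i]=u}(-1)^{c[i]}p(v\mid c).$$

The signs are balanced, the rows are independent, and $\mathrm{Var}\,p(v\mid c)=\frac{N-1}{N^2(N+1)}$. Averaging over the table gives

$$\mathbb E\,\theta(A_i,i)=2^{-Z}\frac{N-1}{N(N+1)}\ge\frac{2^{-Z}}{3N}.$$

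The inequality of Carbery and Wright (2001) gives an absolute constant $C_0\ge1$ with the following property: every nonzero polynomial $f$ of degree at most two in a vector with log-concave density satisfies $\mathbb P(|f|\le\alpha\,\mathbb E|f|)\le C_0\sqrt\alpha$ for all $\alpha>0$.

The table is uniform on a product of simplices, and $\theta$ is quadratic in it. Thus, with probability at least $1-\delta/3$, every $\theta(A_i,i)$ is at least

$$\tau:=\Big(\frac\delta{3C_0Z}\Big)^2\frac{2^{-Z}}{3N}.$$

**Fluctuations.** Let $\Gamma=2^{-Z}\sum_c\|p(\cdot\mid c)\|^2$. Since $x[A]$ and $x[z]$ are each uniform, Jensen's inequality gives $\|\pi\|^2\le2^{-t}\Gamma$ for every $A$. As $\mathbb E\Gamma=2/(N+1)$, we have $\Gamma\le6/(N\delta)$ with probability at least $1-\delta/3$. Fix a table satisfying both events.

The kernel has second moment $\|\pi\|^2$. Its conditional mean given one argument has second moment $\sum_{u,v}\pi(u,v)\phi(u,v)^2\le\|\pi\|\theta$. By the variance formula for U-statistics, a batch average has variance at most

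$$\frac{4\|\pi\|\theta}n+\frac{4\|\pi\|^2}{n^2}.$$

Take

$$n=\Big\lceil\frac{128}\tau\sqrt{\frac{6\cdot2^{-t}}{N\delta}}\Big\rceil=O\big(Z^2\delta^{-5/2}\kappa(t)\big).$$

The variance is then at most $\theta\tau/32+\tau^2/4096$. If $\theta=0$ or $\theta\ge\tau$, Chebyshev's inequality puts the average on the correct side of $\tau/2$ with probability at least $3/4$.

Set $L=\lceil8\log(3d^{s+1}/\delta)\rceil$. By Hoeffding's inequality and a union bound over at most $d^{s+1}$ pairs, all these majority decisions are correct with probability at least $1-\delta/3$. This proves (a).

**Lower bound.** The expected number of pairs of episodes sharing $x[z]$ is $\binom K22^{-Z}$. By Lemma A.1(c), the law of $D_K$ given $z$ has divergence at most $K^2/(2\kappa(Z)^2)$ from $P_\varnothing$. Pinsker's inequality gives

$$\mathrm{TV}\big(\mathrm{Law}(z,D_K),\ \mathrm{Law}(z)\otimes P_\varnothing\big)\le\frac K{2\kappa(Z)}.\tag{1}$$

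Under the product law, an estimator succeeds with probability at most $1/|\mathcal Z|$. This proves (b). ∎

## Appendix C. Proof of Theorem 4.1

Suppose an efficient estimator succeeds with probability at least a constant $\delta>0$ for infinitely many $d$. If $2^m<d^\epsilon$, then $K\le d^{-\epsilon/2}\kappa(Z)$, and Theorem 3.1(b) excludes this for large $d$. We may therefore assume $2^m\ge d^\epsilon$. All random choices below can be implemented with exponentially small error, which we ignore.

**A single urn.** Let $P$ be the law of $(S,D_K)$. Define $Q$ by drawing $S$ uniformly, drawing the pairs $(x_k[z],y_k)$ from $\mathrm{Urn}(2^ZN,1)$, and filling the other bits uniformly.

By Lemma A.1(b), the labels have the same conditional law given $S$ and the states under $P$ and $Q$. Under $Q$, the values $x_k[z]$ follow $\mathrm{Urn}(2^Z,N)$. Since $K^2\le N4^Z$, Lemma A.1(c) gives

$$\mathrm{KL}(Q\|P)\le\frac{K^2}{2^ZN^2}\le\frac{2^Z}N\le2^{-Z}=o(1).$$

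Call $(x_k[z_0],y_k)$ the *class* of episode $k$. Apply Lemma A.1(b) again, now with the class as first coordinate. Under $Q$, the classes follow $\mathrm{Urn}(2^\eta N,2^m)$, independently of $S$. Given them, the values $x_k[S]$ in different classes follow independent copies of $\mathrm{Urn}(2^m,1)$.

**Classes rarely repeat.** Since $K\le d^{O(1)}$, we can fix a constant power of two $\rho\ge4$ such that $K(2d^{-\epsilon})^\rho\to0$. For large $d$ we have $\rho\le2^m$. For $j\le\rho$, any $j+1$ given episodes share a class with probability

$$\prod_{i=1}^j\frac{2^m+i}{2^ZN+i}\le\Big(\frac2{2^\eta N}\Big)^j.$$

The expected number of pairs sharing a class is therefore at most $K^2/(2^\eta N)\le d^{-2\epsilon}4^m$. Also $K\le d^{-\epsilon}N$, so the expected number of $(\rho+1)$-tuples sharing a class is at most $K(2d^{-\epsilon})^\rho=o(1)$.

Let $r_k$ count the earlier episodes in the class of episode $k$, and put $M=\lceil d^{-\epsilon}4^m\rceil$. By Markov's inequality, with probability $1-o(1)$,

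$$\max_kr_k<\rho\qquad\text{and}\qquad|\{k:r_k\ge1\}|\le M.\tag{2}$$

**Copying without knowing $S$.** Let $\gamma=\rho2^{-m}$. An *$S$-row* is a uniform vector in $\{0,1\}^{[d]\setminus z_0}$ whose entries on $S$ are all overwritten by zero with probability $\gamma$.

Given $M$ independent $S$-rows, draw the classes and abort if (2) fails. Then fill the bits outside $z_0$ for $k=1,\dots,K$ in order:

- With probability $\frac{r_k}{(2^m+r_k)\gamma}\le1$, choose a uniform earlier episode $k'$ in the same class. Use the bits of $x_{k'}$ plus an unused row, modulo two.
- Otherwise, use fresh uniform bits.

Given the past, the bits outside $z$ are uniform and independent of $x_k[S]$. The vector $x_k[S]$ copies a uniform earlier member of the class with probability $r_k/(2^m+r_k)$, and is uniform otherwise. By Lemma A.1(a), the procedure samples $Q$, apart from the abort event. It never uses $S$. Running the estimator on its output therefore recovers $S$ with probability at least $\delta-o(1)$.

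**A test for planted clique.** Let $J=m/\gamma$. For large $d$, this is an integer and $J\le m\sqrt d\le d-\eta$. Take a graph on

$$n=m\,(J+M+m2^m)$$

vertices. Split it into $m$ groups, each with $J$ column vertices, $M$ row vertices and $m2^m$ test vertices. In each group, do the following.

1. Place the column vertices at uniformly random distinct positions of $[d]\setminus z_0$.
2. For each row vertex, form a vector with $0$ at adjacent columns, $1$ at nonadjacent columns, and fresh fair bits elsewhere.
3. Run the recovery procedure on these vectors. Accept if its estimate of $S$ consists of $m$ column vertices that have at least $2m$ common neighbors among the test vertices.

Report a clique if some group accepts.

Under $G(n,\frac12)$, the estimate is independent of the edges to the test vertices. The number of common neighbors is then binomial with mean $m$. By the Chernoff bound, the test errs with probability at most $me^{-m/3}=o(1)$.

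Under $G(n,\frac12,\gamma)$, the groups are independent. The number of clique vertices among the columns of a group is binomial with integer mean $m$, so $m$ is a mode. By Chebyshev's inequality, this number equals $m$ with probability at least $1/(7\sqrt m)$. On that event, the positions of these vertices form a uniform set $S$, and the vectors in step 2 are independent $S$-rows.

The number of clique vertices among the test vertices is independent of all this and has mean $\rho m\ge4m$. It is at least $2m$ with probability at least $1-e^{-m/2}$. Each group thus accepts with probability at least $\delta/(8\sqrt m)$ for large $d$, and some group accepts with probability $1-o(1)$.

Finally, for large $d$ we have $d^\epsilon\le n\le d^2$ and

$$n\gamma^2\le\rho^2m\big(2m2^{-m}+d^{-\epsilon}+4^{-m}\big)\le d^{-\epsilon/2}.$$

Hence $\gamma\le n^{-1/2-\epsilon/8}$, and the test has size polynomial in $n$. This contradicts Assumption 1. ∎

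Since $m\le\log_2n$ and $d\le n^{1/\epsilon}$, an estimator of size $d^{o(m)}$ would give a test of size $n^{o(\log n)}$. This proves the stronger statement in Section 4.1.

## Appendix D. Proof of Theorem 4.2

Suppose an efficient estimator succeeds with constant probability for infinitely many $d$. As in Appendix C, Theorem 3.1(b) lets us assume $2^{Z-\eta'}\ge d^\epsilon$.

Reveal $\eta'-\eta$ uniformly chosen missing parents, and fix the value of this set that maximizes the success probability. Given it, $z$ is uniform among the scattered completions. After renaming, we may assume

$$\eta\ge4m,\qquad2^m\ge d^\epsilon,\qquad K\le\sqrt2\,d^{-\epsilon}2^{m+\eta/2}.$$

Choose a constant $\beta\in(0,\frac12)$ with binary entropy $\mathsf h(\beta)\le\epsilon$, and put $q=\lceil\beta m\rceil$.

**Dropping the short parities.** Let $P$ be the law of $(S,D_K)$. Define $Q$ by drawing $S$ and the states as under $P$, and grouping the episodes by $x[z_0]$. For a group of exactly two episodes $k<k'$, let $\Delta=x_k\oplus x_{k'}$ and draw a uniform subset $T\subseteq S$. If $|T|\ge q$, set

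$$y_{k'}=y_k\oplus e\oplus\bigoplus_{i\in T}\Delta[i],\qquad e\sim\mathrm{Bernoulli}(1/3).\tag{3}$$

All other labels are independent fair bits. We claim that $\mathrm{TV}(P,Q)=o(1)$.

Let $P'$ be $P$ with the labels in groups of size at least three replaced by fair bits. Given $S$ and the states, this changes the law only if such a group contains two episodes with equal $x[S]$. Thus

$$\mathrm{TV}(P,P')\le K^32^{-2\eta-m}\le3d^{-3\epsilon}2^{2m-\eta/2}=o(1).$$

Given $S$ and the states, the groups are independent under both $P'$ and $Q$. In a group of size two, $y_k$ is fair and independent of $y_k\oplus y_{k'}$ under both laws. Under $P'$, the two labels agree with probability

$$\frac12+\frac16\mathbf 1\{\Delta[S]=0\}=\frac12+\frac16\,\mathbb E_T(-1)^{\sum_{i\in T}\Delta[i]}.$$

Under $Q$, the same formula holds with the terms $|T|<q$ deleted. These terms have total weight $\omega\le2^{-(1-\mathsf h(\beta))m}$. The $\chi^2$ divergence for the group is therefore at most $(\omega/6)^2/(2/9)\le\omega^2$.

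The expected number of such groups is at most $\binom K22^{-\eta}\le d^{-2\epsilon}4^m$. Since $4^m\le d$,

$$\mathrm{KL}(Q\|P')\le d^{-2\epsilon}4^{\mathsf h(\beta)m}\le d^{-\epsilon}.$$

Pinsker's inequality proves the claim.

**Encoding the secret.** Take an LPN instance of dimension $n=q\ell$. Read its secret $\xi$ as a polynomial of degree less than $q$ over $\mathbb F_{2^\ell}$. Evaluation at $m\le2^\ell$ distinct points gives $\mathbb F_2$-linear maps $G_1,\dots,G_m:\mathbb F_2^n\to\mathbb F_2^\ell$. Any $q$ evaluations determine $\xi$. By transposition, the map

$$(w_i)_{i\in T}\mapsto\sum_{i\in T}G_i^\top w_i\tag{4}$$

is onto whenever $T\subseteq[m]$ has size at least $q$.

Choose $m$ distinct blocks uniformly among those not meeting $z_0$, and number them $1,\dots,m$. Draw independent uniform shifts $\nu_i\in\mathbb F_2^\ell$. Let $S$ contain position $\sigma_i=G_i\xi+\nu_i$ of block $i$, for each $i$. For every $\xi$, this set has the law required by the prior.

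**Sampling $Q$.** Draw the blocks that meet $z_0$ for all episodes. This determines the groups. Outside groups of size two, draw the remaining blocks from the design and use fair labels.

For a group $\{k,k'\}$, complete $x_k$ from the design and draw $y_k$ uniformly. Each block is uniform on a linear space. We may therefore generate each remaining block of $x_{k'}$ by adding an independent block of $\Delta$ to that of $x_k$. Write $(w_i,b_i)$ for the parameters of $\Delta$ in block $i$.

Draw a uniform $T\subseteq[m]$. If $|T|<q$, draw all parameters and $y_{k'}$ uniformly. Otherwise, take a fresh LPN sample $(g,v)$. Draw $(w_i)_{i\in T}$ uniformly from the preimage of $g$ under (4), draw all other parameters uniformly, and set

$$y_{k'}=y_k\oplus v\oplus\bigoplus_{i\in T}\big(\langle w_i,\nu_i\rangle\oplus b_i\big).$$

Since $g$ is uniform and (4) is onto, the parameters are uniform and independent of $T$, $S$ and the noise. Moreover,

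$$\bigoplus_{i\in T}\big(\langle w_i,\sigma_i\rangle\oplus b_i\big)=\langle g,\xi\rangle\oplus\bigoplus_{i\in T}\big(\langle w_i,\nu_i\rangle\oplus b_i\big).$$

So (3) holds, and we have sampled $Q$ without knowing $\xi$.

The estimator now returns $S$ with probability bounded away from zero. Removing the shifts and interpolating recovers $\xi$. The whole procedure has size $d^{O(1)}=2^{O(\ell)}$. Since $m\ge2\epsilon\ell$, we have $n\ge2\beta\epsilon\ell^2$, so this size is $2^{O(\sqrt n)}$. This contradicts Assumption 2. ∎

## Appendix E. Proof of Theorem 4.3

**A fixed set of columns.** Fix $S$ and $T\subseteq S$ with $|T|\le s$, and let $t=\eta+|T|$. Let $\chi_T^2$ be the $\chi^2$ divergence from $P_\varnothing$ of the joint law of the labels and the columns in $z_0\cup T$.

The values $p(0\mid c)-p(1\mid c)$ are independent and uniform on $[-1,1]$. Let $f(u)$ be their average over the $2^{Z-t}$ assignments with $c[z_0\cup T]=u$. The $f(u)$ are independent, centered and sub-Gaussian with variance proxy $2^{t-Z}$. Given the table, one observation has likelihood ratio $1+(-1)^yf(u)$. For an independent copy $f'$,

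$$1+\chi_T^2=\mathbb E\Big(1+2^{-t}\sum_uf(u)f'(u)\Big)^K\le\prod_u\mathbb E\,e^{K2^{-t}f(u)f'(u)}\le\big(1-K^24^{-Z}\big)^{-2^t/2}.$$

The last step replaces $f(u)$, and then $f'(u)$, by a Gaussian of variance $2^{t-Z}$.

Our bound on $K$ gives $K^24^{-Z}\le\frac12$. Using $(1-v)^{-1/2}\le e^v$ and $e^v-1\le2v$ on $[0,\frac12]$, we obtain

$$\chi_T^2\le\exp\big(2K^2/\kappa(\eta+s)^2\big)-1\le4K^2/\kappa(\eta+s)^2.$$

**Summing over sets.** Assume $\mathbb E_\varnothing F=0$. Condition on the labels and the known columns, and take the Efron–Stein decomposition $F=\sum_{|T|\le s}F_T$ in the other columns under $P_\varnothing$. The terms are orthogonal and centered. Averaging $F_T$ over any column in $T$ gives zero.

Given $S$, the columns outside $z$ are uniform and independent of everything else. Hence $\mathbb E[F_T\mid S]=0$ unless $T\subseteq S$. In that case, its absolute value is at most $\chi_T\|F_T\|$. By Cauchy–Schwarz,

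$$(\mathbb EF)^2\le\frac{4K^2}{\kappa(\eta+s)^2}\,\mathrm{Var}_\varnothing(F)\sum_T\mathbb P(T\subseteq S)^2.$$

For large $d$, the last sum is at most

$$\sum_j\binom{d-\eta}j\Big(\frac m{d-\eta}\Big)^{2j}\le e^{m^2/(d-\eta)}\le2.$$

Taking square roots completes the proof. ∎

## Appendix F. Proofs for Section 5

Suppose a function $\hat z$ of the history equals $z$ with probability at least $1-\delta$. Then the posterior puts expected mass at least $1-\delta$ on $\hat z$, and a posterior draw equals $z$ with probability at least $1-2\delta$.

Take $\delta=d^{-\epsilon/5}$. Theorem 3.1(a) provides such a function using $o(d^\epsilon\kappa(Z))$ episodes, and an efficient one using $o(d^\epsilon\kappa(\eta))$ episodes.

**Proof of Corollary 5.1.** In the first range, (1) shows that the posterior is within expected total variation $o(1)$ of the prior. Sampling from the prior suffices.

In the other two ranges, the posterior concentrates by the observation above. In the third range, outputting the efficient estimate has error at most $\delta$.

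In the second range, suppose an efficient sampler has error at most $1-c$ for a constant $c>0$ and infinitely many $d$. It then outputs the unrestricted estimate $\hat z$ with probability at least $c-\delta$, and so outputs $z$ with probability at least $c-2\delta$. This contradicts Theorem 4.1 or Theorem 4.2. ∎

**Proof of Corollary 5.2.** Actions do not affect the law of $D_K$. In (a), after $o(K)$ episodes, C-PSRL draws $z$ and acts optimally with probability at least $1-2\delta$ in each episode. In (b), the agent acts on the efficient estimate after $o(K)$ episodes. A wrong action costs $2\lambda$, so both regrets are $o(\lambda K)$.

For (c), suppose an efficient agent has regret at most $(1-c)\lambda K$ for a constant $c>0$ and infinitely many $d$. Equivalently,

$$\frac1K\sum_{k\le K}\mathbb E\,(-1)^{a_k+\sum_{i\in z}x_k[i]}\ge c.$$

Replace all rewards by fair coins. By the chain rule, the joint law of $z$ and the original history has KL divergence at most $4\lambda^2K\le d^{-\epsilon}$ from the modified law. The average above therefore remains at least $c/2$ for large $d$. The modified interaction can be simulated from $D_K$.

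Choose $k$ uniformly, simulate the first $k-1$ episodes, and fix the agent's random bits. Its next action defines an efficiently computable function $\psi(x)=(-1)^{a_k(x)}$. Let $\hat\psi(T)=\mathbb E_x[\psi(x)(-1)^{\sum_{i\in T}x[i]}]$. Since $x_k$ is uniform and independent of $z$ and the past, $\mathbb E\hat\psi(z)\ge c/2$. Hence $\hat\psi(z)\ge c/4$ with probability at least $c/4$.

Given query access to $\psi$, the algorithm of Goldreich and Levin (1989) runs in time $\mathrm{poly}(d,1/c)$. With probability at least $1/2$, it returns $O(c^{-2})$ sets that include every $T$ with $|\hat\psi(T)|\ge c/4$. A uniform member of this list equals $z$ with probability $\Omega(c^3)$. This contradicts Theorem 4.1. ∎
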